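\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\vep{\varepsilon}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\Pn{\mathbb{P}_n}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{\bf\large How Far Simulation Can Improve SIMEX Estimation in Parametric Modal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The SIMEX estimator of Shi, Zhang, Yu and Song averages $B$ kernel modal regression fits at each level of added noise. For fixed $B$ and exact extrapolation, its rate is $n^{-2/7}$. We let $B$ grow. For positive noise levels, exact extrapolation and smooth regression functions with nonvanishing gradient in the covariate, the same estimator attains the rate $\max\{(nB)^{-2/7},n^{-2/5}\}$. We then construct linear models, with normal covariates and skewed errors, in which the root mean squared error of the intercept is at least of this order. The lower bound holds for every $B$ and every deterministic bandwidth with $h\to0$ and $nh\ge n^\delta$ for some $\delta>0$. In these models we also identify the best constant multiplying $n^{-2/5}$.
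\end{abstract}
\end{frontmatter}

\section{Introduction}

Kernel estimation of a mode goes back to \cite{Parzen}. For a density with three derivatives the best bandwidth has order $n^{-1/7}$, and the resulting rate $n^{-2/7}$ is locally minimax \citep{Romano}. \cite{Kemp} and \cite{Yao} carried the method over to linear modal regression. At bandwidths of order $n^{-1/5}$ the usual linearization fails, since the kernel criterion can then have several local maxima near the target \citep{MMF}.

Modal regression with a mismeasured covariate has been studied by \cite{Zhou} and \cite{Li}. For parametric models, \cite{SZYS} proposed using the simulation extrapolation (SIMEX) method of \cite{Cook}. They assume that the extrapolation function has a known form and that $nh^5\to\infty$. With a fixed number $B$ of simulated replicates they obtain a bias of order $h^2$ and a variance of order $(nh^3B)^{-1}$, hence the rate $n^{-2/7}$. They also find that the estimates at different noise levels are asymptotically independent. This differs from SIMEX for regular estimating equations \citep{Carroll}, where the variance contributed by the data remains however large $B$ is. Here the whole leading variance carries the factor $1/B$, which suggests that computing alone can improve the rate.

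This paper determines how far the improvement goes. Put
\[
 r_{n,B}=\max\{(nB)^{-2/7},\,n^{-2/5}\}.
\]
Under the regularity conditions of Section 3, with positive noise levels and exact extrapolation, the estimator attains $r_{n,B}$. Thus $B$ replicates act like a $B$-fold increase of the sample size until $B$ reaches $n^{2/5}$. In a linear model with normal covariates, we show that the bias of the intercept is asymptotically proportional to the sum of $h^2$ and the mean squared error of \emph{one} replicate. Averaging does not reduce this sum, and its order is at least $n^{-2/5}$. Under a sign condition, which we verify in two examples, this yields a matching lower bound for all deterministic bandwidths with $h\to0$ and $nh\ge n^\delta$. The best rate then requires $h\asymp n^{-1/5}$, just outside the range considered by \cite{SZYS}.

The lower bound concerns this estimator and is not a minimax bound. It does not apply to methods that average the criterion before optimizing it, such as that of \cite{Ayub}. Averages of nonregular estimators over \emph{independent} subsamples were studied by \cite{SLS} and \cite{BDS}, and bias limits the gain there too. SIMEX replicates share one data set, so we must also control their conditional mean given the data. We do so by integrating the maximal value of the criterion by parts. The idea of reading the mean of an argmax from the expected maximum is used by \cite{Pimentel} for Brownian and stationary processes. We combine it with the integration by parts of \cite{Stein} and with a leave-one-out comparison of the kind used by \cite{BE}.

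Section 2 recalls the estimator, Section 3 states the results, and Section 4 gives the examples. The proofs are in the Appendix.

We write $m'$ for the gradient of $m(x,\theta)$ in $x$, use dots for derivatives in $\theta$, and put $a^{\otimes2}=aa^T$. The Euclidean norm is $|\cdot|$ and the $L^r$ norm is $\|\cdot\|_r$. The notation $\xi_n=O_*(a_n)$ means that $\|\xi_n\|_r=O(a_n)$ for every finite $r$, and $o_*$ is defined likewise. A sequence that is both $O_*(1)$ and $o_p(1)$ is $o_*(1)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Parametric EV Modal Regression with Many Replicates}

The data $\D$ consist of $n$ independent copies of $(Y,W)$, where
\[
 Y=m(X,\theta_0)+\vep,\qquad W=X+U .
\]
Here $X\in\R^p$, the parameter lies in a compact convex set $\Theta\subset\R^q$, and $\vep$ has conditional density $g(\cdot|X)$ with mode $0$. The error $U\sim\mathcal N_p(0,\Sigma_u)$ is independent of $(X,\vep)$, and $\Sigma_u$ is known and positive definite.

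Let $K$ be an even probability density in the Schwartz class with variance one, for instance the normal kernel used by \cite{SZYS}. Put $K_h(u)=K(u/h)/h$. We call a deterministic bandwidth sequence \emph{admissible} if $h\to0$ and $nh\ge n^\delta$ for some $\delta\in(0,1)$ and all large $n$. Fix $0<\lambda_1<\dots<\lambda_M$, and let $B=B_n$ be any sequence of positive integers.

\medskip\noindent{\bf Simulation:} Draw $V_{ibj}\sim\mathcal N_p(0,\Sigma_u)$, independently of each other and of the sample, and set $W_{ib}(\lambda_j)=W_i+\sqrt{\lambda_j}V_{ibj}$.

\medskip\noindent{\bf Estimation:} Let $\hat\theta_b(\lambda)$ be the lexicographically first global maximizer over $\Theta$ of
\[
 Q_n(\theta)=\frac1n\sum_{i=1}^nK_h\{Y_i-m(W_{ib}(\lambda),\theta)\},
\]
and let $\hat\theta(\lambda)=B^{-1}\sum_{b=1}^B\hat\theta_b(\lambda)$.

\medskip\noindent{\bf Extrapolation:} Set $\hat\theta_{\rm SIMEX}=\mathcal E(\hat\theta(\lambda_1),\dots,\hat\theta(\lambda_M))$ for a fixed map $\mathcal E$.

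\medskip
We exclude the level $\lambda=0$, although it is common in practice. All replicates coincide at that level, so its variance has no factor $1/B$.

\section{Asymptotic Results for the SIMEX Estimator}

Let $W(\lambda)$ be a generic pseudo-observation. The density of its residual at the point $u$ is
\[
 \mathcal Q(\theta,u)=Eg\{u+m(W(\lambda),\theta)-m(X,\theta_0)\,|\,X\}.
\]
The target $\theta(\lambda)$ maximizes $Q(\theta)=\mathcal Q(\theta,0)$. Define
\begin{gather*}
 \omega(u)=g\{u+m(W(\lambda),\theta(\lambda))-m(X,\theta_0)\,|\,X\},\\
 J=\ddot Q(\theta(\lambda)),\qquad
 \psi=\tfrac12\partial_u^2\dot{\mathcal Q}(\theta(\lambda),0),\qquad
 \Omega=E[\omega(0)\dot m^{\otimes2}].
\end{gather*}
Derivatives of $m$ written without arguments are evaluated at $(W(\lambda),\theta(\lambda))$. We assume the following at each grid point $\lambda$.

\begin{itemize}
\item[] {\bf C1.} The function $m$ is infinitely differentiable on $\R^p\times\R^q$. For each partial derivative $\partial m$, including $m$ itself, and each bounded set $\Theta'$, the variable $\sup_{\theta\in\Theta'}|\partial m(W(\lambda),\theta)|$ has moments of all orders.
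\item[] {\bf C2.} For $k\le3$, $g^{(k)}(u|x)$ is continuous in $u$ and bounded in $(u,x)$.
\item[] {\bf C3.} The maximizer $\theta(\lambda)$ of $Q$ over $\Theta$ is unique and interior. The matrices $-J$ and $\Omega$ are positive definite.
\item[] {\bf C4.} For all $x$, $m'(x,\theta(\lambda))\ne0$. The variable $|m'(W(\lambda),\theta(\lambda))|^{-1}$ has moments of all orders.
\end{itemize}

Conditions C1 and C4 hold for a linear model if $X$ has all moments and the slope in $\theta(\lambda)$ is nonzero. They also hold for the model $\alpha e^{\beta x}$ with bounded $X$, simulated by \cite{SZYS}, if $\alpha(\lambda)\beta(\lambda)\ne0$.

Let $Z$ be a continuous centered Gaussian field on $\R^q$ with covariance $E[\omega(0)(K*K)(\dot m^T(s-t))]$. For $0<\ell<\infty$ put
\[
 T_\ell=\mathop{\rm argmax}_t\{\tfrac12t^TJt+\ell^{-1/2}Z(t)\},\qquad \Pi_\ell=\ell\,\Cov(T_\ell),
\]
and let $\mathbf b_\ell$ be the deterministic vector in (\ref{bell}) below. For $\ell=\infty$ put
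\[
 \mathbf b_\infty=-J^{-1}\psi,\qquad \Pi_\infty=J^{-1}\Omega J^{-1}\int K'(u)^2du .
\]
The first theorem shows that the data have almost no effect on the conditional mean of a replicate.

\begin{thm}\label{t1}
Assume C1--C4, $h\to0$ and $nh^5\to\ell\in(0,\infty]$. At each grid point, $\Pi_\ell(\lambda)$ is positive definite and
\begin{align*}
 E[\hat\theta_1(\lambda)|\D]&=\theta(\lambda)+h^2\mathbf b_\ell(\lambda)+o_*(h^2),\\
 nh^3\,\Cov(\hat\theta_1(\lambda)|\D)&=\Pi_\ell(\lambda)+o_*(1).
\end{align*}
\end{thm}

We call the extrapolation \emph{exact} if $\mathcal E$ maps $(\theta(\lambda_1),\dots,\theta(\lambda_M))$ to $\theta_0$ and is differentiable there. Denote its Jacobian blocks by $\mathcal E_1,\dots,\mathcal E_M$. This covers the consistent least squares fit of a correct smooth extrapolation function whose parameter derivative has full rank, as assumed by \cite{SZYS}.

\begin{thm}\label{t2}
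Assume C1--C4 and exact extrapolation. Let $h\to0$ and $nh^5\to\ell\in(0,\infty]$, and suppose that $B\to\infty$ if $\ell<\infty$. Then
\[
 \hat\theta_{\rm SIMEX}=\theta_0+h^2\sum_j\mathcal E_j\mathbf b_\ell(\lambda_j)+\frac{\mathcal Z_n}{\sqrt{nh^3B}}+o_p(h^2),
\]
where $\mathcal Z_n\Longrightarrow\mathcal N(0,\sum_j\mathcal E_j\Pi_\ell(\lambda_j)\mathcal E_j^T)$. Moreover, for every sequence $B$, the bandwidth $h=r_{n,B}^{1/2}$ gives $\hat\theta_{\rm SIMEX}-\theta_0=O_p(r_{n,B})$.
\end{thm}

For $\ell=\infty$ the covariance agrees with that of \cite{SZYS}, now with no restriction on $B$. Our bias vector differs from the one printed there in its sign and in using the full Hessian $J$.

To show that these rates can be sharp, we add an intercept and a general error law to the normal linear model that \cite{SZYS} use as an illustration:
\begin{equation}\label{lin}
 Y=\alpha_0+\beta_0^TX+\vep,\qquad X\sim\mathcal N_p(0,\Sigma_x),\qquad\beta_0\ne0 .
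\end{equation}
Here $\Sigma_x$ is positive definite, and $\vep$ is independent of $X$ with a density $g$ satisfying C2. Put
\[
 \Sigma_\lambda=\Sigma_x+(1+\lambda)\Sigma_u,\quad
 \beta(\lambda)=\Sigma_\lambda^{-1}\Sigma_x\beta_0,\quad
 s_\lambda=\beta_0^T\Sigma_x\{\beta_0-\beta(\lambda)\}.
\]
Then $\beta_0^TX-\beta(\lambda)^TW(\lambda)$ is $\mathcal N(0,s_\lambda)$ and independent of $W(\lambda)$. The variance $s_\lambda$ is positive and strictly increasing in $\lambda$.

Let $\phi_s$ be the $\mathcal N(0,s)$ density and $g_s=g*\phi_s$. As part of model (\ref{lin}), we assume that for each $s=s_{\lambda_j}$ the density $g_s$ has a unique mode $\mu(s)$ with $g_s''(\mu(s))<0$. With $\alpha(\lambda)=\alpha_0+\mu(s_\lambda)$, we also assume that $(\alpha(\lambda_j),\beta(\lambda_j))$ is interior to $\Theta$. This point is then $\theta(\lambda_j)$, and C1--C4 hold. Define $S_\lambda={\rm diag}(1,\Sigma_\lambda)$ and
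\[
 \kappa(\lambda)=-\frac{g_s'''(\mu(s))}{2g_s''(\mu(s))}\bigg|_{s=s_\lambda},\qquad
 v_n(\lambda)=E\big|S_\lambda^{1/2}\{\hat\theta_1(\lambda)-\theta(\lambda)\}\big|^2 .
\]

\begin{thm}\label{t3}
In model (\ref{lin}), for every admissible bandwidth, every $B$ and every grid point,
\[
 E\hat\alpha(\lambda)-\alpha(\lambda)=\kappa(\lambda)\{h^2+v_n(\lambda)\}+o\big(h^2+\min_jv_n(\lambda_j)\big).
\]
If also $nh^5\to0$, then $n^{2/5}v_n(\lambda)\ge n^{2/5}E\,\Var(\hat\alpha_1(\lambda)|\D)\to\infty$.
\end{thm}

By the heat equation, $\kappa$ is the speed at which the mode of $g_s$ moves as $s$ grows. The sampling error of one replicate therefore shifts the mean of the estimator as if it were additional noise. Decreasing $h$ reduces one source of this shift and eventually enlarges the other, and both act in the same direction.

Now let $\hat\alpha_{\rm SIMEX}=w_0+\sum_{j=1}^Mw_j\hat\alpha(\lambda_j)$ with fixed weights. Least squares gives this form when the extrapolation function for the intercept is affine in its own parameters. We use the following condition.

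\begin{itemize}
\item[] {\bf C5.} We have $w_0+\sum_jw_j\alpha(\lambda_j)=\alpha_0$. The numbers $w_j\kappa(\lambda_j)$ are all nonnegative or all nonpositive, and they are not all zero.
\end{itemize}

Write $\mathcal R_n=\|\hat\alpha_{\rm SIMEX}-\alpha_0\|_2$ and
\[
 \Psi(\ell)=\ell^{2/5}\sum_{j=1}^M|w_j\kappa(\lambda_j)|\Big\{1+E\big|S_{\lambda_j}^{1/2}T_\ell(\lambda_j)\big|^2\Big\}.
\]

\begin{thm}\label{t4}
In model (\ref{lin}) under C5, the following hold for every admissible bandwidth and every sequence $B$.
\begin{itemize}
\item[(a)] $\liminf\mathcal R_n/r_{n,B}>0$. The choice $h=r_{n,B}^{1/2}$ gives $\mathcal R_n\asymp r_{n,B}$.
\item[(b)] $\mathcal R_n=O(n^{-2/5})$ if and only if $h\asymp n^{-1/5}$ and $\liminf B/n^{2/5}>0$.
\item[(c)] The function $\Psi$ attains a positive minimum at some $\ell_*\in(0,\infty)$, and
\[
 \liminf n^{2/5}\mathcal R_n\ge\Psi(\ell_*).
\]
If $nh^5\to\ell_*$ and $B/n^{2/5}\to\infty$, then $n^{2/5}\mathcal R_n\to\Psi(\ell_*)$.
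\end{itemize}
\end{thm}

The sign condition prevents cancellation between the biases at different noise levels. We make no claim when it fails, or for signed kernels or data-driven bandwidths.

\section{Examples}

We verify C5 in two settings. In both, the grid, $\beta_0\ne0$, $\Sigma_x$ and $\Sigma_u$ are arbitrary, and $\Theta$ is taken large enough.

\medskip\noindent{\bf A curve known up to translation.} Suppose that the whole curve $\theta(\lambda)-\theta_0$ is supplied to the statistician, who fits $G(\lambda,\Gamma)=\Gamma+\{\theta(\lambda)-\theta_0\}$ by least squares. This extrapolation function is correct for all $\lambda$, and $w_j=1/M$.

Let $\vep$ be the sum of independent standard exponential and standard normal variables, shifted to have mode zero. Let $H$ be the standard normal hazard function. It satisfies $H'(z)=H(z)\{H(z)-z\}>0$ and $H''>0$ \citep{Sampford}. The convolution $k_s$ of the exponential density with $\phi_s$ satisfies
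\[
 k_s(u)=\sqrt s\,\phi_s(u)/H(z),\qquad z=\sqrt s-u/\sqrt s,\qquad k_s'=\phi_s-k_s .
\]
Its only critical point thus has $H(z)=\sqrt s$, that is, $u=H'(H^{-1}(\sqrt s))>0$. At this point $k_s''=\phi_s'<0$, and the point has a positive derivative in $s$. Since $g_s$ is a fixed translate of $k_{1+s}$, we get $\kappa(\lambda)=\mu'(s_\lambda)>0$. Hence C5 holds.

\medskip\noindent{\bf Linear and quadratic extrapolation.} Take any weights with $w_0=0$ and $\sum_jw_j=1$, as produced by least squares extrapolation with a polynomial of degree below $M$. Write $s_j=s_{\lambda_j}$. The $2M$ functions $\phi_{s_j}',\phi_{s_j}'''$ are analytic and have distinct orders of decay, so they are linearly independent on $(1,2)$. Hence there is a smooth odd function $\chi$, supported in $1\le|u|\le2$, with
\[
 (\chi*\phi_{s_j})'(0)=0,\qquad(\chi*\phi_{s_j})'''(0)=w_j,\qquad j=1,\dots,M .
\]
For small $a>0$, $g=\phi_1+a\chi$ is a density with unique mode $0$. Each $g_{s_j}$ is close to $\phi_{s_j}$ in $C^2$ and has a critical point at $0$. That point is therefore its unique mode, and it is nondegenerate. Consequently $\alpha(\lambda_j)=\alpha_0$, so the extrapolation of the intercept is exact. Also $\kappa(\lambda_j)=aw_j/\{2|g_{s_j}''(0)|\}$, so C5 holds.

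\section{Appendix}

Fix a grid point $\lambda$ and an admissible bandwidth. Write $\theta_*=\theta(\lambda)$, $W^*=W+\sqrt\lambda V$ and $\zeta=(X,U,V)$. Put
\[
 R(\theta)=Y-m(W^*,\theta),\qquad e=R(\theta_*),\qquad\bar m=\sup_{\theta\in\Theta}|\dot m(W^*,\theta)| .
\]
Given $\zeta$, the variable $e$ has the uniformly bounded density $\omega$.

We use the local coordinate $\theta=\theta_*+ht$, with $\ang t=1+|t|$ and $\mathbb T_h=(\Theta-\theta_*)/h$. Then $R_t=R(\theta_*+ht)$ satisfies $R_t/h=e/h-d_t$, where $d_t=\{m(W^*,\theta_*+ht)-m(W^*,\theta_*)\}/h$.

In this section $\hat\theta=\theta_*+h\hat t$ denotes one replicate and $\Pn$ the average over its pseudo-sample. The expectation $P$ is over both the data and the simulated errors. Put $Q_h=EQ_n$ and
\[
 Z_n(t)=\sqrt{nh}\,(Q_n-Q_h)(\theta_*+ht),\qquad N=(nh^5)^{-1/4}\le1/h .
\]
A \emph{weight of degree $k$} is a function $a(t)=a_h(\zeta,t)$, continuously differentiable in $t$, such that $\|a(t)\|_r+\|\nabla a(t)\|_r\le C_r\ang t^k$ for every $r$ and all $|ht|\le1+{\rm diam}\,\Theta$. By C1, $d_t$ is a weight of degree one.

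\begin{lem}\label{l1}
Let $L$ be a Schwartz function and $a$ a weight of degree $k$. Put $\mathbb G_n(t)=\sqrt{n/h}\,(\Pn-P)[L(R_t/h)a(t)]$. Then $E|L(R_t/h)a(t)|\le Ch\ang t^k$, and for every $\epsilon>0$,
\[
 \sup_{t\in\mathbb T_h}\ang t^{-k-\epsilon}|\mathbb G_n(t)|=O_*(1).
\]
If $a(t)\to a^\circ(t)$ almost surely for each $t$, then in the topology of locally uniform convergence
\[
 \mathbb G_n(t)\Longrightarrow\int L(u-\dot m^Tt)\,a^\circ(t)\,d\mathbb W(u,\zeta),
\]
where $\mathbb W$ is Gaussian white noise with variance measure $\omega(0)\,du\,P(d\zeta)$. The convergence is joint for finitely many pairs $(L,a)$ and for two replicates, and the two replicates have independent limits.
\end{lem}

\begin{proof}
Conditioning on $\zeta$ gives $E|L(R_t/h)a(t)|^r\le C_rh\ang t^{kr}$ for $r\ge1$. The gradient in $t$ consists of terms that obey the same bound. Since $nh\ge1$, Rosenthal's inequality gives
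\[
 \|\mathbb G_n(t)\|_r+\|\nabla\mathbb G_n(t)\|_r\le C_r\ang t^k .
\]
Take $r>q$. By Morrey's inequality, the H\"older norm of order $1-q/r$ of $\mathbb G_n$ on the unit cube at $j\in\mathbb Z^q$ has $r$th moment at most $C_r\ang j^{kr}$. This proves local tightness. Summing over the cubes that meet $\mathbb T_h$, with $\epsilon r>q$, proves the supremum bound.

The covariance of two such processes from the same replicate is
\[
 E\Big[a(s)\tilde a(t)\int L(u-d_s)\tilde L(u-d_t)\omega(hu)\,du\Big]+O(h).
\]
It converges to the stated covariance by uniform integrability. For two replicates, with residuals $e^{(1)}$ and $e^{(2)}$, the argument of $\tilde L$ is shifted by $(e^{(2)}-e^{(1)})/h$. The difference $e^{(2)}-e^{(1)}$ does not involve $\vep$. It is nonzero almost surely, because $\lambda>0$ and the level sets of $m(\cdot,\theta_*)$ are null by C4. The inner integral is bounded and now tends to zero, so the covariance tends to zero. Finally, the sum of the third absolute moments of the summands is $O((nh)^{-1/2})$, and Lyapunov's theorem applies.
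\end{proof}

By C1 and C2, $\mathcal Q$ has bounded continuous derivatives up to order three on $\Theta\times\R$. Since $Q_h(\theta)=\int\mathcal Q(\theta,hu)K(u)du$,
\begin{equation}\label{taylor}
 \dot Q_h(\theta_*+\Delta)=J\Delta+\tfrac12\dddot Q[\Delta,\Delta]+h^2\psi+o(h^2+|\Delta|^2)
\end{equation}
as $(h,\Delta)\to0$, where $\dddot Q$ is evaluated at $\theta_*$. The remainder is $O(h^2+|\Delta|^2)$ on all of $\Theta$. Also $Q_h\to Q$ in $C^2(\Theta)$. By C3, for small $h$ the function $Q_h$ has a unique maximizer $\theta_h=\theta_*+ht_h$, with $t_h=O(h)$, and
\begin{equation}\label{quad}
 c|\theta-\theta_h|^2\le Q_h(\theta_h)-Q_h(\theta)\le C|\theta-\theta_h|^2,\qquad\theta\in\Theta .
\end{equation}

\begin{lem}\label{l2}
For all $\epsilon,r>0$, we have $\hat t=O_*((1+N)^{1+\epsilon})$ and $\dot Q_n(\hat\theta)=O_*(n^{-r})$. If $N=O(1)$, then $\hat t-t_h=O_*(N^2)$.
\end{lem}

\begin{proof}
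From $Q_n(\hat\theta)\ge Q_n(\theta_h)$ and (\ref{quad}),
\[
 c|\hat t-t_h|^2\le N^2\{Z_n(\hat t)-Z_n(t_h)\}.
\]
Lemma \ref{l1} gives $\ang{\hat t}^{2-\epsilon}=O_*(1+N^2)$ for every small $\epsilon$, which is the first claim. As $\ang{\hat t}\le Cn$, it also gives $|\hat\theta-\theta_h|^2=O_*(n^{\epsilon-\delta/2})$. Hence $\hat\theta$ lies on the boundary of $\Theta$ with probability smaller than any power of $1/n$. Off this event $\dot Q_n(\hat\theta)=0$, and always $|\dot Q_n|\le Ch^{-2}\Pn\bar m$. This proves the second claim. For the third, use the mean value theorem in the display and apply Lemma \ref{l1} to $\nabla Z_n$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{t1}]
Here $N=O(1)$, so $\hat t=O_*(1)$.

\emph{Step 1: integration by parts given the data.} Fix one observation $(Y,W)$. Regard $e$ as a function of $x=W^*$, and let $\gamma$ be the $\mathcal N_p(W,\lambda\Sigma_u)$ density. Define
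\[
 \xi(x)=-\frac{m'(x,\theta_*)}{|m'(x,\theta_*)|^2},\qquad
 \mathcal Ta=\gamma^{-1}{\rm div}(\gamma a\xi).
\]
Applying $\mathcal T$ coordinatewise, put
\[
 a_k=\mathcal T^k\dot m(\cdot,\theta_*),\qquad A=\sum_{k=0}^3\frac{(-e)^k}{k!}a_k .
\]
Each $a_k$ is a polynomial in $x-W$, derivatives of $m$ and $|m'|^{-2}$. It is therefore a function of $\zeta$ with all moments. Since $\xi^T\nabla e=1$, we have $\mathcal T(e^ka)=ke^{k-1}a+e^k\mathcal Ta$. The sum telescopes and gives $\mathcal TA=-e^3a_4/6$.

Let $F$ be bounded and locally Lipschitz, with $|\nabla F|$ at most a multiple of $\sup_\Theta|m'(x,\theta)|$. By C1 and C4, for almost every $(Y,W)$ and each coordinate of $A$, the field $F\gamma A\xi$ and its divergence are integrable. The divergence then integrates to zero, so
\begin{equation}\label{ibp}
 \int(\xi^T\nabla F)A\gamma\,dx=\frac16\int Fe^3a_4\gamma\,dx .
\end{equation}

Put $\rho(\theta)=-\xi^Tm'(x,\theta)$, so that $\rho(\theta_*)=1$, and define
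\[
 I_n(\theta)=\Pn[K_h'(R(\theta))\rho(\theta)A],\qquad
 \mathcal H_n(\theta)=\Pn[K_h(R(\theta))|e|^3|a_4|].
\]
Let $I(\theta)=EI_n(\theta)$. Taking $F=K_h(R(\theta))$ in (\ref{ibp}) gives $|I(\theta)|\le E\mathcal H_n(\theta)$.

Next hold the data and all pseudo-observations except the $i$th fixed, and take
\[
 F=\max_\theta\sum_lK_h(R_l(\theta))-\max_\theta\sum_{l\ne i}K_h(R_l(\theta)).
\]
Then $0\le F\le K_h(R_i(\hat\theta))$. Wherever the first maximum is differentiable in $x$, its gradient equals that of the sum with $\theta$ frozen at $\hat\theta$, because this sum touches the maximum from below. Thus $\xi^T\nabla F=K_h'(R_i(\hat\theta))\rho_i(\hat\theta)$ almost everywhere. Apply (\ref{ibp}), integrate out the other pseudo-observations and average over $i$. This gives
\[
 |E[I_n(\hat\theta)|\D]|\le E[\mathcal H_n(\hat\theta)|\D].
\]
Now $|e|^3\le Ch^3\ang t^3\{1+(R_t/h)^4\}(1+\bar m)^3$. We use Lemma \ref{l1} with $L(u)=(1+u^4)K(u)$ and the weight $(1+\bar m)^3|a_4|$, and obtain
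\begin{equation}\label{small}
 I(\hat\theta)=O_*(h^3),\qquad E[I_n(\hat\theta)|\D]=O_*(h^3).
\end{equation}

\emph{Step 2: cancellation of the leading noise.} We have
\[
 (I_n+\dot Q_n)(\theta)=\Pn[K_h'(R(\theta))\{\rho(\theta)A-\dot m(W^*,\theta)\}].
\]
Substitute $\theta=\theta_*+ht$ and $e/h=R_t/h+d_t$. The expression in braces, divided by $h$, becomes a cubic polynomial in $R_t/h$ whose coefficients are weights of degree at most three. So Lemma \ref{l1} applies to
\[
 \Xi_n(t)=\sqrt{nh}\,(I_n+\dot Q_n-I-\dot Q_h)(\theta_*+ht).
\]
It shows that $\Xi_n(\hat t)=O_*(1)$ and $(Z_n,\Xi_n)\Longrightarrow(Z,\Xi)$, where
\begin{align*}
 Z(t)&=\int K(u-\dot m^Tt)\,d\mathbb W,\\
 \Xi(t)&=\int K'(u-\dot m^Tt)\{(\dot\rho(\theta_*)^Tt)\dot m-\ddot mt-ua_1\}\,d\mathbb W .
\end{align*}
By (\ref{small}) and Lemma \ref{l2},
\[
 E[\dot Q_h(\hat\theta)|\D]=-h^2N^2E[\Xi_n(\hat t)|\D]+O_*(h^3).
\]
Combining this with (\ref{taylor}) gives
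\begin{equation}\label{key}
 \frac{E[\hat\theta|\D]-\theta_*}{h^2}
 =-J^{-1}\Big\{\psi+E\big[\tfrac12\dddot Q[\hat t,\hat t]+N^2\Xi_n(\hat t)\,\big|\,\D\big]\Big\}+o_*(1).
\end{equation}

\emph{Step 3: the conditional limits.} Suppose that $\eta_{n1},\eta_{n2}$ are $O_*(1)$, are i.i.d.\ given $\D$, and converge jointly in law to independent copies of $\eta$. For continuous $\varphi$ of polynomial growth, the variance of $E[\varphi(\eta_{n1})|\D]$ equals $\Cov(\varphi(\eta_{n1}),\varphi(\eta_{n2}))$, which tends to zero. Hence
\begin{equation}\label{two}
 E[\varphi(\eta_{n1})|\D]=E\varphi(\eta)+o_*(1).
\end{equation}

Let $\ell=\infty$. Then $N\to0$ and $\hat t=o_*(1)$, so (\ref{key}) gives the conditional mean. Lemma \ref{l2}, the convergence $Q_h\to Q$ in $C^2$ and the local tightness of $\nabla Z_n$ give
\[
 \sqrt{nh^3}(\hat\theta-\theta_h)=-J^{-1}\nabla Z_n(0)+o_p(1)\Longrightarrow\mathcal N(0,\Pi_\infty).
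\]
The left side is $O_*(1)$, and two replicates have independent limits. Thus (\ref{two}) gives the conditional covariance.

Let $\ell<\infty$. The point $\hat t$ maximizes $h^{-2}\{Q_h(\theta_*+ht)-Q_h(\theta_*)\}+N^2Z_n(t)$, which converges in law, locally uniformly, to $t^TJt/2+\ell^{-1/2}Z(t)$. The limit has a maximizer, since the growth bound of Lemma \ref{l1} carries over to $Z$. A continuous Gaussian process on $\R^q$ whose increments have positive variance almost surely has at most one maximizer \citep[Lemma 2.6]{KP}. This applies because $\Omega$ is positive definite. As $\hat t$ is tight, the argmax continuous mapping theorem gives $(\hat t,\Xi_n(\hat t))\Longrightarrow(T_\ell,\Xi(T_\ell))$, with independent limits for two replicates. Now (\ref{key}) and (\ref{two}) give both expansions, with
\begin{equation}\label{bell}
 \mathbf b_\ell=-J^{-1}\big\{\psi+\tfrac12E\dddot Q[T_\ell,T_\ell]+\ell^{-1/2}E\,\Xi(T_\ell)\big\}.
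\end{equation}

It remains to show that $T_\ell$ is not confined to a hyperplane. It is a zero of the smooth field $Jt+\ell^{-1/2}\nabla Z(t)$, whose value at each point is normal with a fixed nonsingular covariance. Cover a bounded part of a hyperplane by $O(\epsilon^{1-q})$ balls of radius $\epsilon$. If the field has a zero in one of them and has local Lipschitz constant at most $C$, its value at the center is at most $C\epsilon$ in norm. This has probability $O(\epsilon^q)$ for each ball. Letting $\epsilon\to0$ and then $C\to\infty$ shows that almost surely there is no zero on the hyperplane.
\end{proof}

\begin{proof}[The proof of Theorem \ref{t2}]
Put $\eta_{nb}=\sqrt{nh^3}\{\hat\theta_b(\lambda)-\theta_h\}$. Then
\[
 \sqrt{nh^3B}\,\{\hat\theta(\lambda)-E[\hat\theta_1(\lambda)|\D]\}=B^{-1/2}\sum_{b=1}^B(\eta_{nb}-E[\eta_{nb}|\D]).
\]
Passing to a subsequence, we may assume that $B\to\infty$ or that $B$ is constant. In the first case, the conditional third moments are $O_p(1)$, and the conditional Lyapunov theorem gives the limit $\mathcal N(0,\Pi_\ell)$. In the second case $\ell=\infty$. By (\ref{two}), the conditional law of each summand then converges in probability to $\mathcal N(0,\Pi_\infty)$, and we reach the same conclusion.

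Different grid points are conditionally independent, so the convergence is joint with independent limits. Theorem \ref{t1} and the delta method give the expansion.

If $h=r_{n,B}^{1/2}$, then $nh^5\ge1$ and $nh^7B\ge1$. Along any subsequence on which $nh^5$ has a limit, Theorem \ref{t1} gives
\begin{equation}\label{upper}
 \|\hat\theta(\lambda)-\theta(\lambda)\|_2^2=O\{h^4+(nh^3B)^{-1}\}=O(r_{n,B}^2).
\end{equation}
This bound therefore holds along the whole sequence, and the last claim follows.
\end{proof}

From now on we work in model (\ref{lin}), so $q=p+1$. Write $\tilde W=(1,W^{*T})^T$. The residual $e$ is independent of $\tilde W$ and has density $f=g_{s_\lambda}(\mu(s_\lambda)+\cdot)$. This density is positive, all its derivatives are bounded, its Fisher information is at most $1/s_\lambda$, and $f'(0)=0$. Put
\[
 \bar h=h(1+N)=h+(nh)^{-1/4}\le2h^{\delta/4}.
\]
The next lemma shows that a very small bandwidth scatters the replicates, even given the data.

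\begin{lem}\label{l3}
If $nh^5\to0$, then for each $\eta\in(0,1)$,
\[
 P\big(|\hat\alpha_1-E[\hat\alpha_1|\D]|\le hN^{1-\eta}\big)\to0 .
\]
\end{lem}

\begin{proof}
Here $N\to\infty$. Fix $0<\epsilon<\min\{\delta/4,\eta/(6q)\}$, so that $hN^{1+\epsilon}\to0$. Put $\tau^2=f(0)\int K^2$ and $x_k=\tau\{2q(1-k\epsilon)\log N\}^{1/2}$. Uniformly in $s$ and $t$,
\[
 \Cov(Z_n(s),Z_n(t))=E\int K(u-\tilde W^Ts)K(u-\tilde W^Tt)f(hu)\,du+O(h).
\]
Hence $\Var\,Z_n(t)\to\tau^2$ uniformly on $|t|\le2N^{1+\epsilon}$. The covariance is bounded in absolute value by $CE(K*K)(\tilde W^T(s-t))+Ch$, which tends to zero uniformly on $|s-t|\ge N^\epsilon$.

Consider the $d\asymp N^{q(1-\epsilon)}$ points of $N^\epsilon\mathbb Z^q$ with $|t|\le N$. We use the following case of \citet[Proposition 2.1]{CCK}. Suppose that centered i.i.d.\ vectors in $\R^d$ have coordinates bounded by $D_n\ge1$, with variances bounded away from zero and infinity. Then their normalized sum and its Gaussian counterpart give each rectangle the same probability up to $C\{D_n^2\log^7(dn)/n\}^{1/6}$. In our case $D_n=Ch^{-1/2}$, so this error tends to zero.

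By Slepian's comparison with an equicorrelated vector, the Gaussian maximum over these points is at least $(1-o_p(1))\tau\sqrt{2\log d}$. By (\ref{quad}), $Z_n(\hat t)\ge Z_n(t)-C$ whenever $|t|\le N$. Therefore
\begin{equation}\label{high}
 P(Z_n(\hat t)\ge x_2)\to1 .
\end{equation}

Let $\mathcal L$ consist of the points of $N^{-\epsilon}\mathbb Z^q$ with $|t|\le2N^{1+\epsilon}$. Let $\mathcal L'$ be the subset whose first coordinate is within $2N^{1-\eta}$ of that of $E[\hat t|\D]$. It is determined by $\D$ and has at most $CN^{q-\eta+2q\epsilon}$ points.

Given $\D$, the residuals at any $t\in\mathcal L$ are independent normal variables. Their variances are bounded away from zero, since $\beta(\lambda)\ne0$. Thus $E[K_h(R_t)|Y,W]$ and $hE[K_h^2(R_t)|Y,W]$ are bounded. Hoeffding's inequality and a union bound over the polynomially many points of $\mathcal L$ give
\begin{gather*}
 \max_{\mathcal L}|E[Z_n(t)|\D]|=O_p(\sqrt{h\log n})=o_p(1),\\
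 \max_{\mathcal L}\Var(Z_n(t)|\D)\le\tau^2+o_p(1).
\end{gather*}
The summands of $Z_n(t)$ are $O(n^{-\delta/2})$. So, on a set of data with probability tending to one, Bernstein's inequality gives
\[
 P\big(\max_{\mathcal L'}Z_n>x_3\,\big|\,\D\big)\le CN^{q-\eta+2q\epsilon}N^{-q(1-4\epsilon)}\to0 .
\]

By Lemmas \ref{l1} and \ref{l2}, with probability tending to one, $|\hat t|\le N^{1+\epsilon}$ and $|\nabla Z_n|\le N^\epsilon$ on $|t|\le2N^{1+\epsilon}$. If the event in the lemma also occurs, then $\hat t$ is within $CN^{-\epsilon}$ of $\mathcal L'$, and so $Z_n(\hat t)\le\max_{\mathcal L'}Z_n+C$. Since $x_2-x_3\to\infty$, (\ref{high}) shows that this event has vanishing probability.
\end{proof}

\begin{proof}[The proof of Theorem \ref{t3}]
Averaging does not change the mean, so it suffices to consider one replicate. Add an independent pseudo-observation with index $0$. Let $\hat\theta^+$ maximize the criterion $Q_{n+1}$ of the enlarged sample, with the same bandwidth. Put
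\begin{align*}
 F&=(n+1)Q_{n+1}(\hat\theta^+)-nQ_n(\hat\theta),\\
 \Upsilon&=K_h(R_0(\hat\theta^+))-K_h(R_0(\hat\theta)).
\end{align*}
The two maximizing properties give
\begin{equation}\label{sand}
 0\le F-K_h(R_0(\hat\theta))\le\Upsilon .
\end{equation}

As a function of $e_0$, $F$ is bounded and Lipschitz, with derivative $K_h'(R_0(\hat\theta^+))$ almost everywhere. Let $\sigma_0=f'(e_0)/f(e_0)$. Integration by parts, exchangeability and Lemma \ref{l2} give, for every $r$,
\[
 E[F\sigma_0]=-EK_h'(R_0(\hat\theta^+))=E\,\partial_\alpha Q_{n+1}(\hat\theta^+)=O(n^{-r}).
\]
Since $\hat\theta$ is independent of the new observation,
\[
 E[K_h(R_0(\hat\theta))\sigma_0]=E\int K(u)f'\{\tilde W_0^T(\hat\theta-\theta_*)+hu\}\,du=E\,\partial_\alpha Q_h(\hat\theta).
\]
It follows from (\ref{sand}) that
\begin{equation}\label{grad}
 |E\,\partial_\alpha Q_h(\hat\theta)|\le E[\Upsilon|\sigma_0|]+O(n^{-r}).
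\end{equation}

Fix $0<\epsilon<\delta/8$. By exchangeability and Lemma \ref{l1},
\begin{align*}
 E\Upsilon&=EQ_{n+1}(\hat\theta^+)-EQ_h(\hat\theta)\\
 &\le E\sup_\Theta|Q_{n+1}-Q_h|+2E\sup_\Theta|Q_n-Q_h|\le C\bar h^2h^{-\epsilon}.
\end{align*}
On the event $|e_0|\le\bar hh^{-2\epsilon}$ we have $|\sigma_0|\le C\bar hh^{-2\epsilon}$, since $f'(0)=0$ and $\bar hh^{-2\epsilon}\to0$.

Now consider the complement. By Lemma \ref{l2}, both $\hat\theta-\theta_*$ and $\tilde W_0^T(\hat\theta^+-\theta_*)$ are $O_*(\bar hh^{-\epsilon})$. So, apart from an event of probability $O(h^r)$ for every $r$, we have $|R_0(\hat\theta^+)|\ge h^{1-2\epsilon}/2$ on the complement. There $\Upsilon\le K_h(R_0(\hat\theta^+))=O(h^r)$. Since always $\Upsilon\le C/h$, and $E\sigma_0^2<\infty$, the complement contributes $O(h^r)$ to (\ref{grad}) for every $r$. Thus
\[
 E\,\partial_\alpha Q_h(\hat\theta)=O(\bar h^3h^{-3\epsilon}).
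\]

Let $\Delta_1$ be the first coordinate of $\Delta$. Taylor expansion of $f'$, together with $EW^*=0$, gives
\[
 \partial_\alpha Q_h(\theta_*+\Delta)=f''(0)\Delta_1+\tfrac12f'''(0)(h^2+\Delta^TS_\lambda\Delta)+O(h^3+|\Delta|^3).
\]
Taking $\Delta=\hat\theta-\theta_*$ and then expectations, we obtain
\begin{equation}\label{bias}
 E\hat\alpha_1-\alpha(\lambda)=\kappa(\lambda)\{h^2+v_n(\lambda)\}+O(\bar h^3h^{-3\epsilon}).
\end{equation}

Along a subsequence, either $N$ is bounded or $N\to\infty$. In the first case the remainder is $o(h^2)$. In the second case, Lemma \ref{l3} shows that at every grid point
\[
 v_n(\lambda_j)\ge E\,\Var(\hat\alpha_1(\lambda_j)|\D)\ge(1-o(1))h^2N^{2-2\eta}.
\]
The remainder in (\ref{bias}), divided by this bound, is $O(h^{\delta/4-3\epsilon-2\eta})$. This tends to zero for small $\epsilon$ and $\eta$. The last claim follows on taking $\eta<1/5$, because $n^{-2/5}=h^2N^{8/5}$.
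\end{proof}

\begin{proof}[The proof of Theorem \ref{t4}]
By conditional independence,
\begin{equation}\label{risk}
 \mathcal R_n^2=\|E[\hat\alpha_{\rm SIMEX}|\D]-\alpha_0\|_2^2+\frac1B\sum_jw_j^2\,E\,\Var(\hat\alpha_1(\lambda_j)|\D).
\end{equation}
The first term is at least $\mathcal B_n^2$, where $\mathcal B_n=|E\hat\alpha_{\rm SIMEX}-\alpha_0|$. Theorem \ref{t3} and C5 give
\begin{equation}\label{Bn}
 \mathcal B_n=(1+o(1))\sum_j|w_j\kappa(\lambda_j)|\{h^2+v_n(\lambda_j)\}.
\end{equation}
It suffices to argue along subsequences on which $nh^5\to\ell\in[0,\infty]$.

If $\ell>0$, then Theorem \ref{t1}, (\ref{risk}) and (\ref{Bn}) give
\begin{equation}\label{order}
 \mathcal R_n^2\asymp h^4+(nh^3B)^{-1}.
\end{equation}
The right side is at least $(nB)^{-4/7}$ and at least $cn^{-4/5}$.

If $\ell=0$, then Theorem \ref{t3} gives
\begin{equation}\label{zero}
 \mathcal R_n^2\big/\big(n^{-4/5}+n^{-2/5}B^{-1}\big)\to\infty .
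\end{equation}
The denominator is at least $r_{n,B}^2$, since $(n^{-4/5})^{3/7}(n^{-2/5}B^{-1})^{4/7}=(nB)^{-4/7}$. Together with (\ref{upper}), these bounds prove (a). Part (b) follows from (\ref{order}) and (\ref{zero}).

For (c), set $\Psi(0)=\Psi(\infty)=\infty$. For $0<\ell<\infty$ we showed that $\hat t\Longrightarrow T_\ell$, with all moments bounded. Hence (\ref{Bn}) and Theorem \ref{t3} give $n^{2/5}\mathcal B_n\to\Psi(\ell)$ for every $\ell\in[0,\infty]$ and every admissible sequence with $nh^5\to\ell$.

This forces $\Psi$ to be continuous on $[0,\infty]$. Indeed, given $\ell_k\to\ell$ with $\ell_k\in(0,\infty)$, choose $n_k$ increasing so fast that the bandwidths $(\ell_k/n_k)^{1/5}$ are admissible and $|n_k^{2/5}\mathcal B_{n_k}-\Psi(\ell_k)|\le1/k$. Then $\Psi(\ell_k)\to\Psi(\ell)$.

Thus $\Psi$ attains its minimum at some $\ell_*\in(0,\infty)$, and the minimum is positive by C5. The lower bound follows from $\mathcal R_n\ge\mathcal B_n$. Finally, let $nh^5\to\ell_*$. By Theorem \ref{t1}, the first term of (\ref{risk}) is $\mathcal B_n^2+o(n^{-4/5})$ and the second is $O(n^{-2/5}/B)$. The second term is negligible when $B/n^{2/5}\to\infty$.
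\end{proof}

\begin{thebibliography}{99}
\bibitem[Ayub et al.(2022)]{Ayub} Ayub, K., Song, W., Shi, J., 2022. Extrapolation estimation in parametric regression models with measurement error. Comput. Statist. Data Anal. 172.
\bibitem[Banerjee et al.(2019)]{BDS} Banerjee, M., Durot, C., Sen, B., 2019. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. Ann. Statist. 47, 720--757.
\bibitem[Bousquet and Elisseeff(2002)]{BE} Bousquet, O., Elisseeff, A., 2002. Stability and generalization. J. Mach. Learn. Res. 2, 499--526.
\bibitem[Carroll et al.(1996)]{Carroll} Carroll, R.J., K\"uchenhoff, H., Lombard, F., Stefanski, L.A., 1996. Asymptotics for the SIMEX estimator in nonlinear measurement error models. J. Amer. Statist. Assoc. 91, 242--250.
\bibitem[Chernozhukov et al.(2017)]{CCK} Chernozhukov, V., Chetverikov, D., Kato, K., 2017. Central limit theorems and bootstrap in high dimensions. Ann. Probab. 45, 2309--2352.
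\bibitem[Cook and Stefanski(1994)]{Cook} Cook, J.R., Stefanski, L.A., 1994. Simulation-extrapolation estimation in parametric measurement error models. J. Amer. Statist. Assoc. 89, 1314--1328.
\bibitem[Kemp and Santos Silva(2012)]{Kemp} Kemp, G.C.R., Santos Silva, J.M.C., 2012. Regression towards the mode. J. Econometrics 170, 92--101.
\bibitem[Kim and Pollard(1990)]{KP} Kim, J., Pollard, D., 1990. Cube root asymptotics. Ann. Statist. 18, 191--219.
\bibitem[Li and Huang(2019)]{Li} Li, X., Huang, X., 2019. Linear mode regression with covariate measurement error. Canad. J. Statist. 47, 262--280.
\bibitem[Mammen et al.(1992)]{MMF} Mammen, E., Marron, J.S., Fisher, N.I., 1992. Some asymptotics for multimodality tests based on kernel density estimates. Probab. Theory Related Fields 91, 115--132.
\bibitem[Parzen(1962)]{Parzen} Parzen, E., 1962. On estimation of a probability density function and mode. Ann. Math. Statist. 33, 1065--1076.
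\bibitem[Pimentel(2014)]{Pimentel} Pimentel, L.P.R., 2014. On the location of the maximum of a continuous stochastic process. J. Appl. Probab. 51, 152--161.
\bibitem[Romano(1988)]{Romano} Romano, J.P., 1988. On weak convergence and optimality of kernel density estimates of the mode. Ann. Statist. 16, 629--647.
\bibitem[Sampford(1953)]{Sampford} Sampford, M.R., 1953. Some inequalities on Mill's ratio and related functions. Ann. Math. Statist. 24, 130--132.
\bibitem[Shi, Lu and Song(2018)]{SLS} Shi, C., Lu, W., Song, R., 2018. A massive data framework for M-estimators with cubic-rate. J. Amer. Statist. Assoc. 113, 1698--1709.
\bibitem[Shi et al.(2019)]{SZYS} Shi, J., Zhang, Y., Yu, P., Song, W., 2019. SIMEX estimation in parametric modal regression with measurement error. arXiv:1909.12331.
\bibitem[Stein(1981)]{Stein} Stein, C.M., 1981. Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9, 1135--1151.
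\bibitem[Yao and Li(2014)]{Yao} Yao, W., Li, L., 2014. A new regression model: modal linear regression. Scand. J. Statist. 41, 656--671.
\bibitem[Zhou and Huang(2016)]{Zhou} Zhou, H., Huang, X., 2016. Nonparametric modal regression in the presence of measurement error. Electron. J. Statist. 10, 3579--3620.
\end{thebibliography}
\end{document}
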